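\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\items}{\mathcal{G}}
\newcommand{\children}{\mathcal{C}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\fair}{\mathcal{F}}
\newcommand{\seats}{\mathcal{M}}
\newcommand{\heavy}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Grow}{\texttt{Grow}}
\newcommand{\Lower}{\texttt{Lower}}
\newcommand{\Restrict}{\texttt{Restrict}}

\title{\bfseries Exact Multilevel Fair Allocation with Matroid-Rank Preferences in Subquadratically Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

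\begin{document}
\maketitle

\begin{abstract}
We study the multilevel allocation problem of Lucet, Benabbou, Beynier and Maudet, in which $m$ goods are passed down a tree with $n$ nodes. Leaves have matroid-rank utilities. Each internal node adds up the utilities of its children and compares them by Lorenz dominance, weighted leximin, weighted Nash welfare or a weighted $p$-mean with $p\le1$. Two algorithms were known: a costly exact one, and a heuristic that makes $O((n+m)m\log m)$ value queries but may be unfair. We give an exact algorithm whose query bound is asymptotically smaller than that of the heuristic. On every tree and for all weights, it always returns an allocation that is utilitarian optimal and fair at every internal node, and it makes $\Ot((n+m)m^{3/4})$ queries in expectation. The bound drops to $\Ot((n+m)\sqrt m)$ in two cases: deterministically when the height is polylogarithmic, and in expectation when siblings have equal weights.
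\end{abstract}

\section{Introduction}

Resources often reach their users through several intermediaries. A university divides offices among departments, a department divides its share among laboratories, and so on. Lucet, Benabbou, Beynier and Maudet \cite{LBBM} model this by a tree in which every internal node has its own fairness criterion. When the leaves have matroid-rank utilities, their main result (Theorems~1 and~2 there) is that a top-down algorithm, \textbf{SMA}, computes in polynomial time an allocation that is efficient and fair at every node.

The polynomial is large. For a root with two children and $m>n$, their estimate for the first call alone is of order $m^{7/2}\log^2m$ queries to the leaves. They therefore also propose a heuristic, \textbf{MGYS}, which makes $O((n+m)m\log m)$ queries but can violate fairness. In this paper, we show that exact fairness is attainable below the query bound of the heuristic.

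\subsection{The difficulty with deep hierarchies}

Speeding up the work done at a single node is not enough. In a comb, the same goods may be passed down through $\Theta(n)$ nodes, so even a linear number of queries per node gives a quadratic total. Nor can the nodes be treated independently, since the share that a child deserves depends on how many goods are left.

We use one data structure for a whole path of the tree. It repeatedly tests whether a good can be taken away from a child and placed further down. This asks which leaf can accept a given good, whereas a value query is only well suited to finding a good for a given leaf. Most of our work goes into answering such questions without polling all the leaves, and into keeping their number nearly linear.

\subsection{Related work}

On a single level, fairness and utilitarian optimality are compatible for matroid-rank utilities \cite{BEF,BCIZ}. General Yankee Swap \cite{VZ} achieves both with a nearly quadratic number of queries. Utilitarian optimality alone is the matroid partition problem, which Terao \cite{Terao} solves with $\Ot((n+m)\sqrt m)$ queries. Other recent work on hierarchies \cite{LBBM2,DFIMM} concerns envy-based notions, mainly for additive utilities. We know of no improvement on the bounds of \cite{LBBM} for arbitrary trees.

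Several of our tools are borrowed. Shortest augmenting paths and their monotone distances are treated by Cunningham \cite{Cun}, and finding arcs by binary search is due to \cite{CLSSW,Ngu}. Distance labels come from network flows \cite{AO} and have been used for matroids in \cite{FM,Quanrud}. Bernstein, Holm and Rotenberg \cite{BHR}, improving on \cite{BLSZ}, showed that few augmenting paths are long in online matching, and Buchbinder et al.\ \cite{BGHKS} extended this to matroids. We prove the two variants of their expansion argument that we need. Separating vertices of high and low degree by sampling follows Blikstad et al.\ \cite{BBMN}, and heavy paths are due to Sleator and Tarjan \cite{ST}.

\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}. In the model of \cite{LBBM} with goods, and for any combination of its four fairness criteria, the guarantees of \textbf{SMA} can be obtained with $\Ot((n+m)m^{3/4})$ expected queries, whatever the tree and the weights. Randomness affects the cost but never the guarantees.

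Section~\ref{sec:seq} adapts known techniques to a single node, which suffices for shallow trees. Section~\ref{sec:hma} reduces a whole heavy path to a sequence of operations that only tighten constraints, and Section~\ref{sec:lower} implements these operations. Section~\ref{sec:skew} gives a better bound when siblings have comparable weights. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\caption{Query bounds. Here $h$ is the height of the tree and $R$ is the skew (Definition~\ref{def:skew}), which equals $1$ when siblings have equal weights.}
\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
Algorithm & Value queries & Always fair\\
\midrule
\textbf{SMA} \cite{LBBM} & polynomial (see above) & yes\\
\textbf{MGYS} \cite{LBBM} & $O((n+m)m\log m)$ & no\\
Theorem~\ref{thm:height} & $\Ot(h(n+m)\sqrt m)$ & yes\\
Theorem~\ref{thm:main} & $\Ot((n+m)m^{3/4})$, expected & yes\\
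Theorem~\ref{thm:skew} & $\Ot(R(n+m)\sqrt m)$, expected & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Model}\label{sec:model}

We follow \cite{LBBM}, and refer to \cite{Sch} for basic matroid theory.

\medskip\noindent\textbf{Hierarchical structure.} There is a set $\items$ of $m\ge1$ items and a tree with $n$ nodes, root $1$ and height $h$. Node $i$ has a weight $w_i>0$ and a set of children $\children(i)$. The leaves of its subtree form the set $\leaves(i)$.

\medskip\noindent\textbf{Allocations.} A \emph{multilevel allocation} $\pi$ gives each node a bundle. It satisfies $\pi(1)=\items$, and the children of each node $i$ receive disjoint subsets of $\pi(i)$.

\medskip\noindent\textbf{Utility model.} The utility $u_x$ of a leaf $x$ is the rank function of a matroid on $\items$. Every node has utility $v_i(\pi)=\sum_{x\in\leaves(i)}u_x(\pi(x))$. A \emph{query} returns $u_x(S)$ for one leaf $x$ and one set $S$. The notation $\Ot$ hides powers of $\log(n+m)$, and we put $\kappa=2+\lceil\log_2m\rceil$.

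\medskip\noindent\textbf{Efficiency and fairness criteria.} Each internal node $i$ applies a criterion $\Psi_i\in\fair$ to the vector $z$ of its children's utilities. The family $\fair$ has four members.
\begin{itemize}
\item \emph{Lorenz dominance} maximizes the sum of the $k$ smallest entries, for all $k$ at once.
\item \emph{Weighted leximin} lexicographically maximizes the increasingly sorted vector $(z_j/w_j)_j$.
\item \emph{Weighted Nash welfare} minimizes the number of zero entries and then maximizes $\prod_j z_j^{w_j}$.
\item \emph{Weighted $p$-means welfare}, for $0\ne p\le1$, minimizes the number of zero entries and then maximizes $(\sum_jw_jz_j^p)^{1/p}$.
\end{itemize}
As usual, the last two expressions range over the positive entries.

\begin{definition}[optimal allocation]
An allocation $\pi$ is \emph{multilevel utilitarian optimal} if, for every internal node $i$, it maximizes $v_i$ among all $\pi'$ with $\pi'(i)=\pi(i)$. It is \emph{multilevel $\Psi$-maximizing} if, for every such $i$, it is best for $\Psi_i$ among the same allocations. We call $\pi$ \emph{optimal} if it has both properties.
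\end{definition}

\noindent\textbf{Seats.} To satisfy $\Psi_i$, it is enough to maximize $\sum_jf_j(z_j)$ for suitable increasing concave functions $f_j$. Let $M$ be sufficiently large. For Nash welfare and $p$-means, take $f_j(0)=-M$ and, for $t\ge1$, take $f_j(t)=w_j\ln t$ and $f_j(t)=\operatorname{sign}(p)w_jt^p$ respectively. For leximin, take $f_j(t)=-M^{-t/w_j}$. For Lorenz dominance, use leximin with unit weights. Indeed, the best welfare that a subtree can draw from a bundle is a matroid-rank function \cite[Proposition~1]{LBBM}, agents with such functions admit a Lorenz-dominating allocation \cite{BEF}, and then every leximin allocation is Lorenz dominating.

Child $j$ has \emph{seats} $(j,1),\dots,(j,m)$, and the \emph{gain} of $(j,k)$ is $f_j(k)-f_j(k-1)>0$. The \emph{priority order} at $i$ lists the seats of its children by decreasing gain, with ties resolved by smaller $k$ and then by smaller $j$. We treat $M$ symbolically and count a comparison of gains as one operation, as is done in \cite{LBBM}.

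\section{Sequential Algorithm on Teams}\label{sec:seq}

We first show how a node can divide its bundle by working directly with the leaves below it.

\medskip\noindent\textbf{Teams.} A \emph{team} is a nonempty set of leaves, and a node $j$ is identified with the team $\leaves(j)$. Fix disjoint teams and a set $S$ of items. An \emph{assignment} $A$ gives their leaves disjoint sets $A(x)\subseteq S$ with $u_x(A(x))=|A(x)|$. The \emph{load} $z_j$ is the number of items held by team $j$. For a vector $c$ of integer \emph{capacities}, let $\nu(c,S)$ be the largest size of an assignment with $z\le c$, and let
\[
\rho_c(Y)=\sum_j\min\Big\{c_j,\ \sum_{x\in j}u_x(Y)\Big\}.
\]
We write $\one_j$ for the unit vector of team $j$.

\medskip\noindent\textbf{Exchange graph.} Let $A$ have load $z\le c$. Pad team $j$ with $c_j-z_j$ \emph{placeholders}, and call its items and placeholders its \emph{occupants}. An item $g$ is \emph{addable} to $x$ if $u_x(A(x)+g)>|A(x)|$. The vertices of the exchange graph are the items and these placeholders. Each leaf $x$ and item $g\notin A(x)$ contribute arcs \emph{through $x$}:
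\begin{itemize}
\item if $g$ is addable to $x$, from $g$ to every other occupant of the team of $x$;
\item otherwise, from $g$ to every other member of the unique circuit in $A(x)+g$.
\end{itemize}
Arcs between items do not depend on $c$. An \emph{augmenting path} $(g_0,\dots,g_t)$ leads from an unassigned item to a placeholder. To \emph{shift} along it is to move each $g_b$, for $b<t$, to a leaf through which the arc $(g_b,g_{b+1})$ passes, and to discard $g_t$.

The graph records fundamental circuits in one matroid. For team $j$, take the direct sum of its leaves' matroids, on pairs $(x,g)$, and of a free matroid on a large supply of placeholders. Truncate it to rank $c_j$. Let $Q_c$ be the direct sum over all teams. Identifying an item $g\in A(x)$ with $(x,g)$, the occupants form a basis of $Q_c$, and the arcs from $g$ through $x$ describe the fundamental circuit of $(x,g)$.

Let $E[X]$ be the set of all pairs with item in $X$, and $A[X]$ the set of those used by $A$. The rank of $E[X]$ is $\rho_c(X)$. For sets of items $X\subseteq X'$,
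\begin{equation}\label{eq:span}
\text{if all arcs from $X$ end in $X'$, then $A[X']$ spans $E[X]$.}
\end{equation}

A labeling $\ell$ of the vertices by elements of $\mathbb Z\cup\{\pm\infty\}$ is \emph{valid} if $\ell(g')\ge\ell(g)-1$ for every arc $(g,g')$. Let $F_k$ be the span in $Q_c$ of the occupants with label at least $k$. Then $\ell$ is valid exactly when every pair $(x,g)$ lies in $F_{\ell(g)-1}$.

\begin{lemma}\label{lem:shift}
Let $\ell$ be valid, and suppose that it is finite and drops by one at each arc of an augmenting path $(g_0,\dots,g_t)$. The shift yields an assignment that respects $c$. It raises the load of the team of $g_t$ by one and changes no other load. No $F_k$ shrinks, so $\ell$ remains valid.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_t$ be the removed basis elements and $e_0,\dots,e_{t-1}$ the added pairs, where $a_b$ and $e_b$ carry the label of $g_b$. The fundamental circuit of $e_{b-1}$ contains $a_b$. By validity, all its members have label at least $\ell(g_b)$, so it contains no $a_{b'}$ with $b'>b$. By induction on $b$, the new occupants of label at least $\ell(g_b)$ therefore span $a_b$. Hence no $F_k$ shrinks. In particular the new occupants span the old basis, and as they are equally many, they form a basis. The claim on loads holds because $e_{b-1}$ and $a_b$ belong to the same team.
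\end{proof}

The lemma applies to a shortest path from the unassigned items to a given placeholder: take for $\ell$ minus the distance from the unassigned items.

Call a set of seats \emph{independent} if its \emph{count vector}, which lists its number of seats in each team, is the load of some assignment of items of $S$. Parts (a) and (b) below are standard.

\begin{lemma}\label{lem:matroid}
\begin{enumerate}
\item[(a)] An assignment respecting $c$ has size $\nu(c,S)$ if and only if it has no augmenting path. Moreover, $\nu(c,S)=\min_{Y\subseteq S}\big(|S\setminus Y|+\rho_c(Y)\big)$.
\item[(b)] The independent sets of seats form a matroid $\seats_S$, in which a set with count vector $c$ has rank $\nu(c,S)$.
\item[(c)] The difference $\nu(c+\one_j,S)-\nu(c,S)$ is nondecreasing in $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every assignment respecting $c$ has size at most $|S\setminus Y|+\rho_c(Y)$. If an augmenting path exists, a shortest one enlarges the assignment. Otherwise \eqref{eq:span} gives equality for the set $Y$ of items reachable from the unassigned ones.

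(b) Let $z,z'$ be loads with $\sum_j z_j<\sum_j z'_j$. Under the capacities $\max(z,z')$, part (a) and Lemma~\ref{lem:shift} let us raise some $z_j<z'_j$ by one. This is the augmentation axiom, and the rest is immediate.

(c) Let $S\subseteq S'$ and $c'=c+\one_j$. Let $Y$ and $Y'$ attain the minimum in (a) for $(c,S)$ and $(c',S')$. Since $\rho_c$ is submodular and $\rho_{c'}-\rho_c$ is nondecreasing,
\[
\rho_c(Y\cup Y')+\rho_{c'}(Y\cap Y')\le\rho_c(Y)+\rho_{c'}(Y').
\]
Adding $|S|+|S'|-|Y|-|Y'|$ to both sides gives $\nu(c,S')+\nu(c',S)\le\nu(c,S)+\nu(c',S')$.
\end{proof}

The \emph{greedy basis} for an order consists of the elements not spanned by earlier ones. The \emph{greedy vector} of node $i$ is the count vector of the greedy basis of $\seats_{\pi(i)}$ for the priority order, with the children of $i$ as teams. The next lemma is the principle behind General Yankee Swap \cite{VZ}.

\begin{lemma}\label{lem:greedy}
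If the children's utilities form the greedy vector at every internal node, then $\pi$ is optimal.
\end{lemma}

\begin{proof}
If $\pi'(i)=\pi(i)$, the children's utilities under $\pi'$ form a load $z'$, since each leaf can keep a basis of its bundle. The seats $(j,k)$ with $k\le z'_j$ are thus independent, and their total gain is $\sum_j(f_j(z'_j)-f_j(0))$. The greedy basis also takes an initial segment of each child's seats, and it maximizes both cardinality and total gain among independent sets.
\end{proof}

\noindent\textbf{Finding arcs.} Let $I$ be independent for leaf $x$. One query tells whether a set $Y$ contains an item not spanned by $I$, and $O(\log m)$ queries find one. If $A(x)$ spans $g$, a binary search over prefixes finds the last member of the circuit of $g$ in any chosen order of $A(x)$.

The predecessors of a placeholder are the items addable to a leaf of its team. The predecessors of $g\in A(x)$ are the other items addable to a leaf of its team, together with the items $g'\notin A(x)$ for which $A(x)-g+g'$ is independent. A \emph{backward} breadth-first search therefore costs $O(\log m)$ queries per vertex reached and one per leaf of each team reached. Placeholders of one team are treated as a single vertex.

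\medskip\noindent\textbf{Algorithm.} The routine \Grow{} starts from any assignment and serves \emph{requests}. A request for team $j$ fails if $z+\one_j$ is not a load. Otherwise it changes the load to $z+\one_j$, and every assigned item stays assigned.

\begin{proposition}\label{prop:grow}
\Grow{} can be implemented deterministically with $\Ot((n'+r)\sqrt m)$ queries in total, where $n'$ is the number of leaves in the teams and $r$ is the final number of assigned items.
\end{proposition}

\begin{proof}
Give each team capacity $m+1$, and let $p_j$ represent the placeholders of team $j$. By Lemma~\ref{lem:matroid}(a) with capacities $z+\one_j$, a request should succeed exactly when $p_j$ is reachable from an unassigned item. We always shift along a shortest such path. By Lemma~\ref{lem:shift}, distances from the unassigned items never decrease. Put $L=\kappa\lceil\sqrt m\rceil$.

\emph{Few paths are longer than $L$.} Let $\varepsilon=\kappa/L$ and
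\[
D=\sum_jz_j-\min_{Y\subseteq S}\Big(\frac{|S\setminus Y|}{1+\varepsilon}+\rho_z(Y)\Big).
\]
By Lemma~\ref{lem:matroid}(a), $0\le D\le\varepsilon r$. A successful request raises $\rho_z(Y)$ by at most one, so $D$ never decreases.

Consider a request for $j$ whose path has length $t>L$. Let $Y$ attain the minimum before the request. Let $X_k$ be the set of items that reach $p_j$ within $k$ arcs, and let $a_k=|Y\cap X_k|$, so $a_0=0$. For $1\le k\le t$, all items of $X_{k-1}$ are assigned. By \eqref{eq:span}, $A[S\setminus X_{k-1}]$ spans $E[Y\setminus X_k]$ in $Q_z$. As $A$ is independent, $\rho_z(Y\setminus X_k)\le\rho_z(Y)-a_{k-1}$. No item outside $X_k$ is addable to a leaf of $j$, so $\rho_{z+\one_j}(Y\setminus X_k)=\rho_z(Y\setminus X_k)$. Hence $D$ grows by at least $1+a_{k-1}-a_k/(1+\varepsilon)$.

If $D$ grew by less than $1/2$, we would have $a_k>(1+\varepsilon)(a_{k-1}+1/2)$ for all these $k$. Then $a_1\ge1$ and $a_t\ge(1+\varepsilon)^{L}\ge2^\kappa>m$, which is impossible. So at most $2\kappa r/L$ paths are longer than $L$. The total length of all paths is thus $\Ot(r\sqrt m)$.

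\emph{Finding short paths.} Keep a lower bound $d(v)$ on the distance to each vertex, initially $0$. While $d(p_j)\le L$, perform a backward depth-first walk from $p_j$, as follows.
\begin{itemize}
\item From a placeholder, step to a predecessor with smaller $d$.
\item From an item $g\in A(x)$ in team $j'$, step to $p_{j'}$ if $d(p_{j'})\le d(g)$. Otherwise step to an item $g'\notin A(x)$ with $d(g')<d(g)$ and $A(x)-g+g'$ independent.
\end{itemize}
If no step is possible, raise $d$ by one at the current vertex and backtrack. By the description of predecessors, $d$ remains a lower bound. If the walk reaches an unassigned item, omit its intermediate placeholders. This leaves an augmenting path of length at most $d(p_j)$, which is therefore shortest.

There are $O((n'+r)L)$ raises. Each step is either undone by a raise or belongs to a successful walk. When looking for a predecessor of $p_{j'}$, we skip any leaf that has already yielded none, until $d(p_{j'})$ or the bundle of that leaf changes. The number of fruitless leaf queries is then $O(n'L)$ plus twice the total path length. So the walks cost $\Ot((n'+r)\sqrt m)$ queries.

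\emph{The remaining requests.} If $d(p_j)>L$, run a backward breadth-first search from $p_j$ that ignores vertices with $d=\infty$ and stops at the first unassigned item. It succeeds at most $2\kappa r/L$ times, at cost $\Ot(n'+r)$ each. If it fails, set $d=\infty$ on all vertices reached and on the placeholders of their teams. These are never searched again, so all failures together cost $\Ot(n'+r)$.
\end{proof}

The \emph{sequential step} at node $i$ runs \Grow{} on $\pi(i)$ from the empty assignment, with one request per seat in priority order. Each child receives the items held by its team. The loads form the greedy vector, and each child's bundle can be assigned entirely to its leaves. The greedy vector of that child will therefore use its whole bundle. Consequently, whenever bundle sizes follow the greedy vectors throughout the tree, they equal the utilities, and Lemma~\ref{lem:greedy} applies.

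\begin{theorem}\label{thm:height}
If the leaves have matroid-rank utilities and every $\Psi_i$ is in $\fair$, an optimal allocation can be computed deterministically with $\Ot(h(n+m)\sqrt m)$ queries.
\end{theorem}

\begin{proof}
Perform the sequential step at every internal node, from the root down. Nodes of equal depth have disjoint bundles and disjoint sets of leaves, so each level costs $\Ot((n+m)\sqrt m)$ queries.
\end{proof}

\section{Heavy-Path Multilevel Algorithm}\label{sec:hma}

We now remove the dependence on $h$. At each internal node, designate one child with the most leaves as \emph{heavy}, and call the others \emph{light}. The Heavy-Path Multilevel Algorithm (\textbf{HMA}) performs the sequential step at the root. From each child of the root, it follows heavy children down to a leaf and determines the bundles of all light children of this path. It then does the same from each of those light children.

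Fix one path, and let $S_0$ be the bundle of its top node. We may assume that $S_0$ is nonempty and can be assigned entirely to the leaves below. The internal nodes of the path are handled from the top down, one \emph{stage} each. The teams of a stage are the light children of its node. The leaf that ends the path is a team with a last stage of its own, in which it receives the remaining items.

\medskip\noindent\textbf{Test assignment.} We maintain an assignment of all of $S_0$ to these teams, whose capacities are initially $|S_0|$. It serves to test feasibility and need not agree with the bundles handed out. Section~\ref{sec:lower} implements two operations on it.
\begin{itemize}
\item $\Lower(j)$ decreases $c_j$ by one if all of $S_0$ can still be assigned, and updates the assignment. Otherwise it fails, leaving capacities and assignment unchanged.
\item $\Restrict(x,Y)$, for $Y\supseteq A(x)$, replaces $u_x$ by $u_x(\,\cdot\cap Y)$ in all later tests on this path.
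\end{itemize}
To initialize, run \Grow{} on $S_0$ with the seats of \emph{later stages first}, in priority order within a stage. This gives the first test assignment and a greedy basis $B_0$ of size $|S_0|$.

\medskip\noindent\textbf{Algorithm.} Consider a stage, and let $S$ be the set of items not yet handed out. List the seats of the node's children as $e_1,\dots,e_q$ in priority order, and let $\heavy$ be the set of seats of the heavy child. Among $e_1,\dots,e_t$, let $P_t$ be the set of light seats and $H_t$ the number of heavy seats. Let $\alpha_t$ be the rank of $P_t$ in $\seats_S$.

Algorithm~\ref{alg} scans this list from both ends. From the front, it finds the seats that the light children can fill. From the back, it finds those that they must fill. It never lowers a capacity inside the heavy child, so nothing has to be undone for the next stage.

\begin{algorithm}[h]
\caption{One stage of \textbf{HMA}}\label{alg}
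\begin{algorithmic}[1]
\State Run \Grow{} on $S$ and the light teams, from the empty assignment. Request the light seats in order, and stop at the first $t_0\ge0$ with $\alpha_{t_0}+H_{t_0}=|S|$. Let $Z$ be the set of accepted seats.
\State Let $U=Z\cup(B_0\cap P_q)$. Use \Lower{} to bring the capacity of each light team down to its number of seats in $U$, making first all calls on teams whose load is below their capacity.
\State Set $\beta=0$. For $t=q,q-1,\dots$, do the following. If $t\le t_0$ and $\alpha_t+\beta+H_t=|S|$, set $t^*=t$ and leave the loop. Otherwise, if $e_t\in U$, call \Lower{} on its team, and increase $\beta$ by one if the call fails.
\State For each seat of $(U\setminus Z)\cap P_{t^*}$, call \Lower{} on its team.
\State Copy the sets $A(x)\cap S$ of the light leaves from the test assignment. From this copy, run \Grow{} on $S$ until each light team reaches its capacity. Hand out the resulting bundles to the light children, and remove their items from $S$.
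\State Call $\Restrict(x,S_0\setminus S)$ for every leaf $x$ of a light team of this stage.
\end{algorithmic}
\end{algorithm}

\begin{example}
This instance is adapted from \cite{LBBM}. The top node of a path has five items and maximizes weighted Nash welfare, and leaf utilities are binary additive. The heavy child $a$ has weight $5$, and its leaves approve $g_1,g_2,g_3$. The light child $b$ has weight $2$, and its leaves approve everything. The priority order begins
\[
(a,1),\ (b,1),\ (a,2),\ (a,3),\ (a,4),\ (b,2).
\]
Line~1 stops at $t_0=5$ with $Z=\{(b,1)\}$, and $U=\{(b,1),(b,2)\}$. The call for $(b,2)$ fails, since $a$ cannot use four items. Thus $\beta=1$ and $t^*=4$. Child $b$ receives $\{g_4,g_5\}$.
\end{example}

\begin{lemma}\label{lem:stage}
Every stage is well defined and gives the children bundles whose sizes form the greedy vector. Each bundle can be assigned entirely to the leaves of its child. Moreover, $|Z|$ is at most the number of items given to the light children.
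\end{lemma}

\begin{proof}
We keep the following invariant at the start of a stage. The leaves of earlier stages are restricted to subsets of $S_0\setminus S$, and together they can hold $S_0\setminus S$ within their capacities. All other teams have their original capacities and utilities.

It follows that $\seats_S$ has rank $|S|$. View each successful call to \Lower{} as deleting a light seat. By the invariant, a call succeeds exactly when the remaining light seats, together with $\heavy$, still span $\seats_S$.

\emph{Which calls fail.} Call a light seat $e_s$ \emph{forced} if $\heavy\cup P_{s-1}$ does not span it in $\seats_S$. By Lemma~\ref{lem:matroid}(c), it is then not spanned for the item set $S_0$ either. The leaves of the heavy child are those of the later stages, so every forced seat lies in $B_0$, and hence in $U$.

The forced seats and $\heavy$ together span $\seats_S$. So an unforced seat can be deleted as long as all forced seats remain. In particular, all calls in Line~2 succeed. Suppose that Line~3 tries to delete a forced seat $e_s$. The other remaining seats lie in $\heavy\cup P_{s-1}$ or are forced seats of larger index, and these have rank $|S|-1$. So Line~3 fails exactly on forced seats. When it reaches $t$, its counter equals the number $\beta_t$ of forced seats of index greater than $t$. A seat $e_s$ treated in Line~4 is spanned by $P_{s-1}$, so it is unforced and its call succeeds.

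\emph{The loop stops.} Let $\gamma_t=\alpha_t+\beta_t+H_t$. Then $\gamma_0\le|S|\le\gamma_{t_0}$. Also $\gamma_t-\gamma_{t-1}\in\{0,1\}$, because a forced seat $e_t$ is not spanned by $P_{t-1}$. Hence $t^*$ exists.

\emph{The result is greedy.} Let $B$ be the greedy basis for the modified order that lists $P_{t^*}$, then $\heavy$, then the other light seats, each part in priority order. Its light seats are $Z\cap P_{t^*}$ and the forced seats of index greater than $t^*$. These are exactly the light seats that survive Line~4. The number of its heavy seats is $|S|-\alpha_{t^*}-\beta_{t^*}=H_{t^*}$. Seats of one child are interchangeable, so these are the heavy seats of index at most $t^*$.

Define $\omega(e_s)=-s$. Let $\omega'$ equal $\omega$ on light seats and $-t^*-1/2$ on heavy seats. The modified order is sorted by $\omega'$, so $B$ maximizes $\omega'$ among bases. It also maximizes $\omega-\omega'$, since it contains every seat on which this difference is positive and none on which it is negative. Hence $B$ maximizes $\omega$, and it is the greedy basis for the priority order.

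\emph{The bundles.} The capacities now count the light seats of $B$. They form a load, so all requests in Line~5 succeed. The light children receive $|S|-H_{t^*}\ge|S|-H_{t_0}=|Z|$ items. These include every item of $S$ that they hold in the test assignment. Thus Line~6 is allowed, and all remaining items of $S$ are held by leaves of the heavy child. The assignment built in Line~5 shows that the invariant persists.
\end{proof}

The following bound is proved in the next section.

\begin{proposition}\label{prop:lower}
On a path whose top node has $s$ items and $n'$ leaves below it, all calls to \Lower{} and \Restrict{} can be served without error, in polynomial time, and with $\Ot((n'+s)s^{3/4})$ expected queries in total.
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that the leaves have matroid-rank utilities and every $\Psi_i$ is in $\fair$. For every tree and all positive weights, \textbf{HMA} always returns an allocation that is multilevel utilitarian optimal and multilevel $\Psi$-maximizing. It runs in polynomial time and makes $\Ot((n+m)m^{3/4})$ queries in expectation.
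\end{theorem}

\begin{proof}
Optimality follows from Lemmas~\ref{lem:stage} and~\ref{lem:greedy}. There are $O(nm)$ seats, and the time spent per seat is polynomial.

Consider a path with $s$ items and $n'$ leaves. Its stages have disjoint light teams, and $\sum|Z|\le s$ by Lemma~\ref{lem:stage}. By Proposition~\ref{prop:grow}, the initialization and all executions of Lines~1 and~5 cost $\Ot((n'+s)\sqrt m)$ queries. With Proposition~\ref{prop:lower}, the path costs $\Ot((n'+s)m^{3/4})$ in expectation.

Paths at the same depth of the recursion have disjoint items and leaves. A light child has at most half the leaves of its parent, so there are $O(\log n)$ depths. Summing, and adding the step at the root, gives the bound.
\end{proof}

\section{Maintaining the Test Assignment}\label{sec:lower}

We now prove Proposition~\ref{prop:lower}. In this section only, $m=|S_0|$ and $n$ is the number of leaves below the path, with $\kappa$ defined from this $m$. Put
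\[
N=n+m,\qquad L=\kappa\lceil m^{1/4}\rceil,\qquad \Delta=\lceil N/\sqrt m\rceil .
\]

\noindent\textbf{Labels and witnesses.} We keep a valid labeling $\ell$ of the exchange graph. Placeholders have label $0$. Items have labels in $\{1,\dots,L+1,\infty\}$, initially $1$. By validity, a label is a lower bound on the distance \emph{to} the placeholders.

The \emph{levels} are $1,\dots,L,\infty$. A leaf $x$ is a \emph{witness} for $g$ at level $k$ if $(x,g)\notin F_k$. Let $A_k(x)$ consist of the items of $A(x)$ with label at least $k$. Call a team \emph{saturated} at level $k$ if all its occupants have label at least $k$. Then $x$ is a witness exactly when its team is not saturated and $A_k(x)$ does not span $g$ in the matroid of $x$. This takes one query to test.

Suppose $\ell(g)=k\le L$. If $g$ has no witness at level $k$, its label can validly be raised by one. If $x$ is a witness, we can find an arc through $x$ from $g$ to a vertex of label $k-1$ with $O(\log m)$ queries. Namely, take an occupant of least label in the team if $g$ is addable to $x$, and a member of least label in the circuit otherwise. A \emph{draw} for $g$ returns a uniformly random witness at level $\ell(g)$, or reports that there is none.

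\medskip\noindent\textbf{Algorithm.} To perform $\Lower(j)$, decrease $c_j$ and remove an occupant of $j$ of least label. If it is a placeholder, we are done. Otherwise an item $g$ has been \emph{released}. If $\ell(g)=\infty$, the call fails at once.

While $\ell(g)\le L$, perform a forward depth-first walk from $g$. Draw for the current item. If there is a witness, follow an arc through it as above. If not, raise the label of the current item and backtrack. On reaching a placeholder, shift along the walk, and the call succeeds.

If $\ell(g)$ is or becomes $L+1$, first try the \emph{local search} described below. It either gives up, or proves that no placeholder is reachable and labels all items reachable from $g$ with $\infty$. If it gives up, run a \emph{global search}. This is a backward breadth-first search from all placeholders, costing $\Ot(N)$ queries. Replace all labels by the true distances, shift along a shortest path from $g$ if one exists, and cap the finite labels at $L+1$.

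When a call fails, restore $c_j$ and return $g$ to its leaf.

\begin{lemma}\label{lem:mono}
\Lower{} is correct, and each shift uses a shortest path from the released item to the placeholders. Labels remain valid and never decrease. At each level, the witnesses of each item can only disappear, and a saturated team stays saturated.
\end{lemma}

\begin{proof}
We check that no $F_k$ shrinks. This is clear for \Restrict{} and for raising labels, and it holds for shifts by Lemma~\ref{lem:shift}. Now suppose that $c_j$ is decreased and an occupant of least label $k_0$ is removed. For $k\le k_0$, the team is saturated both before and after. For $k>k_0$, the generators of $F_k$ are unchanged, and truncation can only enlarge their span.

A released item is addable to its old leaf, so it has arcs to all remaining occupants of its team. If the call fails, it and all of them have label $\infty$. The team is then saturated at every level before and after the restoration.

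A shift only replaces occupants by ones of higher label, so saturation persists. Each relabeling preserves validity, and true distances are at least the old labels. A path found by the walk has length $\ell(g)$, so it is shortest. Correctness follows from Lemma~\ref{lem:matroid}(a).
\end{proof}

\begin{lemma}\label{lem:long}
For every $\tau\ge\kappa$, at most $2\kappa m/\tau$ shifts use a path longer than $\tau$. The paths longer than $\kappa$ have total length $O(\kappa^2m)$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\kappa/\tau$ and $D=\max_{Y\subseteq S_0}\big((1+\varepsilon)|Y|-\rho_c(Y)\big)$, evaluated between operations. All items are assigned, so $\rho_c(Y)\ge|Y|$ and $0\le D\le\varepsilon m$. No operation decreases $D$.

Consider a release of $g$ from team $j$ that is followed by a path of length $t>\tau$. Let $A$, $c$ and a maximizer $Y$ refer to the moment before the release. Let $X_k$ be the set of vertices within distance $k$ of $g$ just after the release, and let $a_k=|X_k\setminus Y|$.

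For $0\le k\le t-2$, the set $X_{k+1}$ has no placeholder and contains all former occupants of $j$. The rank of $E[Y]\cup A[X_{k+1}]$ in $Q_c$ is at most $\rho_c(Y)+a_{k+1}$. This set has full rank in team $j$, so its rank in $Q_{c-\one_j}$ is smaller by one. There it spans $E[Y\cup X_k]$, by \eqref{eq:span}. Hence $D$ grows by at least $(1+\varepsilon)a_k-a_{k+1}+1$.

If $D$ grew by less than $1/2$, we would have $a_{k+1}>(1+\varepsilon)a_k+1/2$ for all these $k$. Then $a_1\ge1$ and $a_{t-1}\ge2^{\varepsilon(t-2)}>2^{\kappa-2}\ge m$, which is impossible. So there are at most $2\varepsilon m$ such shifts. The total length in question is at most $2\kappa m+\sum_{\tau=\kappa}^{m}2\kappa m/\tau$.
\end{proof}

An item could be pushed from each stage to the next, which would cause $\Theta(nm)$ releases. Random draws prevent this.

\begin{lemma}\label{lem:releases}
Let $\Lambda$ be the number of releases plus the total length of all shifts. Then $\E[\Lambda]=\Ot(m)$.
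\end{lemma}

\begin{proof}
Let $T$ be the number of releases, which is always $O(nm)$. Say that an item is \emph{caught} when a stage of an internal node begins while a team of that stage holds it. In Line~2, once the surplus placeholders are gone, the number of remaining calls is at most the number of items caught at that stage. Lines~3 and~4 make at most $|U|$ calls, and $\sum|U|\le\sum|Z|+|B_0|\le2m$. So $T$ is at most $2m$ plus the number of catches.

Charge each catch to the last move of the item, or to its initial placement if it has not moved. A leaf belongs to one stage, so no move is charged twice. Initial placements and moves on paths longer than $\kappa$ account for $O(\kappa^2m)$ catches, by Lemma~\ref{lem:long}. Every other move goes to a leaf returned by a draw at a level $k\le\kappa$.

Call a leaf \emph{waiting} if its stage has not begun. At a draw for $g$ at level $k\le\kappa$, sort the $w$ waiting witnesses by stage. Call the draw \emph{unlucky} if it returns one of the first $\lfloor w/(2\kappa)\rfloor$. Given the past, this has probability at most $1/(2\kappa)$.

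Suppose that a draw is not unlucky and its move is charged. At the time of the catch, $g$ has fewer than $(1-1/(2\kappa))w$ waiting witnesses at level $k$, by Lemma~\ref{lem:mono}. The next move of $g$, and the draw that causes it, come after this catch. So each pair $(g,k)$ accounts for $O(\kappa\log N)$ such catches, and there are $O(\kappa^2m\log N)$ in total.

It remains to count unlucky draws. Consider the draws at levels at most $\kappa$ for which a witness exists. Each leads to a step of the walk. At most $\kappa m$ of these steps are undone, since each undoing raises a label smaller than $\kappa$. At most $\kappa T$ lie on successful walks. The expected number of unlucky draws is therefore at most $(m+\E[T])/2$. Altogether,
\[
\E[T]\le O(\kappa^2m\log N)+\E[T]/2 .
\]
Thus $\E[T]=\Ot(m)$. Finally, $\Lambda\le(\kappa+1)T+O(\kappa^2m)$.
\end{proof}

\noindent\textbf{Implementing draws.} At each level, some items have a \emph{list}, which is their exact set of witnesses at some earlier time. By Lemma~\ref{lem:mono}, it contains all their current witnesses. To draw, test the leaves of the list in a fresh uniformly random order, and return the first witness. If the item has no list, test all leaves in the same way. The result is always exactly uniform.

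A leaf $x$ is \emph{touched} at level $k$ when $A_k(x)$ changes, when its team becomes saturated at level $k$, or when it is restricted. Only then can it stop being a witness. Each label crosses $k$ at most once, each team becomes saturated at most once, and each leaf is restricted at most once. All other touches come from moves, releases and restorations. So there are $O(N+\Lambda)$ touches per level.

Before using a level, we \emph{refresh} it if it has never been refreshed or has had more than $\Delta$ touches since its last refresh. A refresh takes $\lambda=\Theta(\log N)$ independent samples of the leaves, each containing every leaf independently with probability $1/(4\Delta)$. An unlisted item receives a list if some sample contains none of its witnesses.

To process a sample, go through its leaves and use binary search to mark the unmarked items that they witness. This costs $\Ot(N)$ queries. The new lists are then built together, leaf by leaf, with $O(n)$ queries plus $O(\log m)$ per list entry.

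An item with at most $2\Delta$ witnesses is missed by a sample with probability at least $1/2$, so it stays unlisted with probability at most $2^{-\lambda}$. An item with at least $8\lambda\Delta$ witnesses becomes listed with probability at most $\lambda e^{-2\lambda}\le2^{-\lambda}$. Call the refresh \emph{faulty} if either event occurs for some item. Until the first faulty refresh, the following holds whenever a level is used:
\begin{equation}\label{eq:lists}
\text{every list has size $\Ot(\Delta)$, and every unlisted item has more than $\Delta$ witnesses.}
\end{equation}
Under \eqref{eq:lists}, a draw costs $\Ot(\Delta+n/\Delta)=\Ot(\Delta)$ queries in expectation.

\medskip\noindent\textbf{Local search.} Explore the graph forward from the released item, ignoring vertices of label $\infty$. Every arc to a vertex of finite label passes through a witness at level $\infty$, so we only examine the lists of that level. For each listed leaf, new successors are found by binary search, with the items already found or ignored placed first. Give up on finding a placeholder, an unlisted item, or more than $\sqrt m$ items. If the exploration ends without giving up, label all items found with $\infty$. Under \eqref{eq:lists}, the cost is $\Ot(\Delta)$ per item found, and thus $\Ot(N)$ per search.

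\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Correctness is Lemma~\ref{lem:mono}. The running time and the number of refreshes are bounded by a polynomial in $N$, whatever the random choices. With a large enough constant in $\lambda$, the queries made from the first faulty refresh onward therefore contribute $O(1)$ to the expectation. We bound the others using \eqref{eq:lists} and Lemma~\ref{lem:releases}.

\emph{Walks.} Each draw leads to a raise, to a step that is later undone by a raise, or to a step of a successful walk. So there are at most $2mL+\Lambda$ draws, of expected total cost $\Ot(mL\Delta)$.

\emph{Refreshes.} Each level has $1+O((N+\Lambda)/\Delta)$ refreshes, which is $\Ot(\sqrt m)$ in expectation. Each costs $\Ot(N)$ apart from list entries. Each item is listed at most once per level. The total is $\Ot(LN\sqrt m+mL\Delta)$.

\emph{Completed local searches.} Every item found receives label $\infty$, so these cost $\Ot(m\Delta)$ in total.

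\emph{Abandoned local searches and global searches.} Each costs $\Ot(N)$, so we count the calls that make them. If such a call succeeds, its path is longer than $L$. By Lemma~\ref{lem:long}, this happens at most $2\kappa m/L$ times. If it fails, every item found by the local search receives label $\infty$. Either there are more than $\sqrt m$ such items, or one of them is unlisted and loses more than $\Delta$ witnesses at level $\infty$. The first case occurs at most $\sqrt m$ times. The second causes more than $\Delta$ touches, so it occurs $O((N+\Lambda)/\Delta)$ times.

Since $m\Delta=O(N\sqrt m)$, the expected total is
\[
\Ot\big(LN\sqrt m+Nm/L\big)=\Ot(Nm^{3/4}).\qedhere
\]
\end{proof}

\section{Siblings with Comparable Weights}\label{sec:skew}

When no child is strongly favored over its siblings, many stages can be settled by one run of \Grow.

\begin{definition}[skew]\label{def:skew}
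The \emph{skew} of an instance is the least integer $R\ge1$ such that, in every priority order, $(j,k)$ precedes $(j',k')$ whenever $k'>Rk$.
\end{definition}

We have $R=1$ if every node uses Lorenz dominance or has children of equal weight. Suppose that sibling weights differ by a factor of at most $W$. For leximin, $R=\lceil W\rceil$ suffices, because $k'>Rk$ gives $(k-1)/w_j<(k'-1)/w_{j'}$. Comparing the derivatives $f'_j(k)$ and $f'_{j'}(k'-1)$ shows that $\lceil W\rceil$ also suffices for Nash welfare, and $\lceil W^{1/(1-p)}\rceil$ for $p$-means with $p<1$.

\medskip\noindent\textbf{Algorithm.} Proceed as in \textbf{HMA}, but treat each heavy path in rounds. Let $s$ items remain at the start of a round. If $s\le2R$, finish the path as in Section~\ref{sec:hma}. Otherwise run \Grow{} on these items and all remaining teams, with \emph{earlier} stages first and in priority order within a stage. This assigns all $s$ items. Let $y_i$ be the total load of the remaining stages up to and including that of node $i$. Keep the bundles of all stages with $y_i\le s/(R+1)$. At the first internal node where this fails, perform the sequential step, and start a new round at its heavy child. If there is no such node, the last leaf takes the remaining items.

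\begin{theorem}\label{thm:skew}
If the leaves have matroid-rank utilities, every $\Psi_i$ is in $\fair$, and the skew is $R$, this algorithm always returns an optimal allocation and makes $\Ot(R(n+m)\sqrt m)$ queries in expectation.
\end{theorem}

\begin{proof}
Let node $i$ have a kept stage, and let $Y$ be the set of seats accepted in that stage. Together with the first $s-y_i$ heavy seats, $Y$ forms a basis of $\seats_{\pi(i)}$. A light seat outside $Y$ is spanned by the seats of $Y$ before it. Otherwise an assignment within $\pi(i)$, combined with the bundles of earlier stages, would have made its request succeed. Every $(j,k)\in Y$ has $k\le y_i$, and $s-y_i\ge Ry_i$. So the whole basis precedes each heavy seat outside it. It is therefore the greedy basis, and Lemma~\ref{lem:greedy} gives optimality.

Now let $i$ be the node of the sequential step. Define $Y$ as above, and let $y$ be the number of items handed out to light children during the round. If $y\ge y_i$, then $y>s/(R+1)$. Otherwise $Y$ is an independent set of $\seats_{\pi(i)}$ larger than the light part of the greedy basis $B$. So this light part can be extended by a light seat $(j,k)$, which we may choose with $k\le y+1$. The fundamental circuit of $(j,k)$ in $B$ contains a heavy seat. By symmetry, it contains the last one, whose number is $s-y$. As $B$ is greedy, that seat precedes $(j,k)$. Hence $s-y\le R(y+1)$.

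In both cases $y\ge(s-R)/(R+1)\ge s/(4R)$. A path with $n'$ leaves and initially $s_0$ items thus has $O(R\log(m+1))$ rounds, each costing $\Ot((n'+s_0)\sqrt m)$ queries. The final part, with at most $2R$ items, fits within the same total by Propositions~\ref{prop:grow} and~\ref{prop:lower}. We sum over the paths as in Theorem~\ref{thm:main}.
\end{proof}

\section{Future Work}

We have shown that, for matroid-rank leaves and the criteria in $\fair$, exact multilevel fairness needs only $\Ot\big((n+m)\sqrt m\cdot\min\{h,R,m^{1/4}\}\big)$ expected queries. For polylogarithmic height or skew, this matches up to logarithmic factors the bound of \cite{Terao} for utilitarian optimality alone.

We do not know whether the factor $m^{1/4}$ can be removed for deep trees with very unequal weights. It comes from keeping separate witness lists for each level. It would also be interesting to make Theorem~\ref{thm:main} deterministic. Finally, our bounds are asymptotic and count queries, so an experimental comparison with \textbf{MGYS} remains to be done.

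\end{document}
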